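# Convergence of Sequential Exchange Monte Carlo: A Coupling Proof without Discretized Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential exchange Monte Carlo (SEMC) samples a multimodal posterior one temperature at a time, using the samples at each temperature as exchange partners for the next. Nabika, Nagata, Katakami, Mizumaki and Okada showed that its empirical distributions converge in probability on fine dyadic partitions. Their argument compares the stationary distributions of four Markov kernels. We replace it by one elementary coupling, which shows that samples read at random positions are asymptotically independent with the correct distribution. The result holds for every countable partition and every invariant MCMC kernel, and continuity is not needed. Two supplements remove a boundedness condition implicit in the original proof and cover the implementation that overwrites stored samples.

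## 1 Introduction

Bayesian analysis of a complex model often leads to a posterior with several separated modes, and tempering is a standard way of moving between them. In the SEMC method of Nabika et al. [1], the chain at one temperature alternates MCMC moves with exchanges against the stored samples of the preceding temperature. Theorem 3.1 of [1] states that the resulting empirical distributions converge to their targets. The difficulty is that the stored samples are finite in number and dependent, so the chain does not preserve its target exactly.

One approach is to perturb the stationary distribution. The proof in [1] introduces the actual kernel, an ideal kernel with exact proposals, and a discretization of each. It then combines uniform ergodicity, two perturbation bounds and a law of large numbers for Markov chains.

A second approach comes from the closely related equi-energy sampler [2] and interacting tempering. Andrieu et al. [3] treat two temperatures using the Poisson equation and $U$-statistics. Fort, Moulines and Priouret [4] treat any number of temperatures under continuity and drift conditions. Atchadé and Wang [5] obtain rates from empirical-process bounds. The limit theorems of Finke, Doucet and Johansen [6] require the kernel to preserve a specified transform of the preceding empirical distribution, which SEMC is not designed to do.

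The third approach, taken here, is coupling. An independence sampler with bounded weights occasionally makes a proposal that is accepted from every state. Corcoran and Tweedie [7] used this fact for coupling from the past [8]. The work closest in method to ours is that of Barta [9], who coupled two runs of interacting tempering through shared proposals. He proved that the initial state is forgotten, and pointed out that this does not by itself bound the distance to the target.

What we add is an induction hypothesis under which the coupling also identifies the limit: *any fixed number of samples, read at random positions, are nearly independent draws from the target.* This is a total variation form of Kac's notion of chaos (see [10]). It passes directly from one temperature to the next, because reading at random positions is exactly how SEMC makes its proposals. The ideal chain and the induction over temperatures are retained from [1].

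Section 2 describes the algorithm, and Section 3 states the theorem. Section 4 compares the proofs, and Section 5 concludes. Appendix A contains the short proof that replaces the one in [1]. Appendices B and C contain the two supplements.

## 2 Background

This section fixes the notation and recalls SEMC.

### 2.1 Tempered Distributions

Let $\Theta\subset\mathbb R^d$ be a Borel set with prior $p_0$. Let $E:\Theta\to\mathbb R$ be a measurable error function, with the data size absorbed into it, such that $\int e^{-E}dp_0<\infty$. The tempered distributions are $p_\beta\propto e^{-\beta E}p_0$, at inverse temperatures $0=\beta_1<\dots<\beta_L=1$. When a level $l\ge2$ is under discussion, we write

$$
\mu=p_{\beta_{l-1}},\qquad \pi=p_{\beta_l},\qquad w=\frac{d\pi}{d\mu}\propto e^{-(\beta_l-\beta_{l-1})E}.
$$

For a measure $\rho$, we write $\rho(f)=\int f\,d\rho$, and $f\rho$ is the measure with density $f$ with respect to $\rho$. Thus $0<w<\infty$, $\pi=w\mu$ and $\mu(w)=1$. The empirical distribution of a list $\xi=(\xi_1,\dots,\xi_N)$ is $\hat\xi=N^{-1}\sum_i\delta_{\xi_i}$.

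### 2.2 Sequential Exchange Monte Carlo

#### 2.2.1 Algorithm

Each level has an MCMC kernel $P$ with $\pi P=\pi$, such as the random-walk Metropolis sweep of [1]. We write its move from $x$ as $\varphi(x,V)$, where $V$ collects the random numbers used. As in the proof in [1], the temperatures and kernels are fixed.

1. At level 1, draw $N$ independent samples from the prior.
2. At level $l=2,\dots,L$, call the samples of level $l-1$ the *pool*, and let $\nu$ be their empirical distribution.
   - Select $X_1$ from the pool with probability proportional to $w$, and put $Z_1=D_1=X_1$.
   - For $i=2,\dots,N$, put $Z_i=\varphi(X_{i-1},V_i)$. Read a proposal $Y_i$ from a uniformly random position of the pool, draw $U_i$ uniformly from $[0,1]$, and set

$$
(X_i,D_i)=\begin{cases}(Y_i,Z_i)&\text{if }U_i\,w(Z_i)\le w(Y_i),\\ (Z_i,Y_i)&\text{otherwise.}\end{cases}
$$

The positions, the $U_i$ and the $V_i$ are all drawn afresh and independently.

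The pseudocode in [1] records the list $X$ as the samples of level $l$. The kernel $Q_l$ in its proof ends with the MCMC move, so it records $Z$. We allow either convention. That proof also treats $D$ as the updated samples of level $l-1$. Accordingly, the *targets* of $X$, $Z$ and $D$ are $\pi$, $\pi$ and $\mu$.

#### 2.2.2 Exchange Scheme

If $(Z_i,Y_i)$ has law $\pi\otimes\mu$, the part of this law on which the exchange is accepted is $(w(z)\wedge w(y))\,\mu(dz)\mu(dy)$. This measure is symmetric in $z$ and $y$, so

$$
(Z_i,Y_i)\sim\pi\otimes\mu\quad\Longrightarrow\quad(X_i,D_i)\sim\pi\otimes\mu. \tag{1}
$$

The pool above stays fixed during a level. This is how SEMC is defined for the proof in [1, Appendix C]. The pseudocode [1, Algorithm 3] additionally writes $D_i$ into the position from which $Y_i$ was read. Our Appendix C treats that version.

## 3 Theoretical Validity

This section states the convergence theorem. For a countable measurable partition $\Delta$ of $\Theta$, let

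$$
\|p-q\|_\Delta=\sup_{A\in\sigma(\Delta)}|p(A)-q(A)|=\sum_{A\in\Delta}\bigl(p(A)-q(A)\bigr)^+ . \tag{2}
$$

**Theorem 3.1.** *Let $\xi$ be the list of level 1, or one of the lists $X,Z,D$ of a later level, and let $p$ be its target. For every countable measurable partition $\Delta$,*

$$
\mathbb E\,\|\hat\xi-p\|_\Delta\longrightarrow0\qquad(N\to\infty).
$$

Take $\Delta=\Delta^k$, the partition into dyadic cubes of side $2^{-k}$. For every $\epsilon>0$, every $0<\delta<1$ and every $k$, Markov's inequality gives $\Pr(\|\hat\xi-p\|_{\Delta^k}<\epsilon)>\delta$ for all large $N$. This is Theorem 3.1 of [1], without the continuity assumption or the requirement that $k$ be large.

**Sketch of proof.** Suppose that $w\le M$. A step with $MU_i\le w(Y_i)$ sends the chain to $Y_i$ wherever it was before. So, with high probability, a sample is determined by the random inputs of its last $n$ steps. Then $m$ randomly chosen samples depend on the pool only through $mn$ randomly chosen entries. By induction, these entries may be replaced by independent draws from $\mu$, and (1) turns the $m$ samples into independent draws from the target. The case $m=2$ gives mean-square convergence.

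Appendix A gives the complete proof when $M=\sup w$ is finite at each level. This holds whenever $E$ is bounded below. The proof in [1] needs the same condition, since its minorization carries the factor $1/M$. The statement in [1] does not list the condition, so we remove it in Appendix B.

## 4 Discussion

This section compares the two proofs. Appendix A establishes everything that the proof in [1] does, using only the symmetry (1), union bounds and a second moment. No stationary distribution of the actual kernel is introduced. Consequently there is nothing to discretize or perturb, and no ergodic theorem is needed. The Poisson equations, martingales and uniform estimates over the current state that appear in [3, 4, 5] are also absent from Appendix A.

The saving comes from not conditioning on the pool. Given the pool, the proposal distribution is atomic, so it is at total variation distance 1 from a continuous target. Averaged over the pool, any fixed number of proposals are close to exact ones in total variation.

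The argument also gives a rate. If $w\le M$ at every level, iterate inequality (3) below with $n=1+\lceil M\log N\rceil$ and apply (5). For the samples of level $l$, the average of any function with values in $[0,1]$ then has mean squared error $O((\log N)^{2l-2}/N)$.

## 5 Conclusion and Future Work

The convergence of SEMC follows from the fact that asymptotic independence at random positions is inherited from one temperature to the next. The only property of the MCMC kernel that is used is invariance.

Neither this proof nor the one in [1] treats temperatures and step sizes tuned from the same run. That extension, and the removal of the logarithmic factors from the rate, are left for future work.

## Appendix A: Theoretical Proof by Coupling

In this appendix, we prove Theorem 3.1 for bounded weights.

Let $I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,N\}$, independent of the run. For a list $\xi$ with target $p$, write $\xi_I=(\xi_{I_1},\dots,\xi_{I_m})$ and define the total variation distance

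$$
\varepsilon_\xi(m)=\sup_{B}\,\bigl\{\Pr(\xi_I\in B)-p^{\otimes m}(B)\bigr\},
$$

where $B$ ranges over the measurable subsets of $\Theta^m$. Call $\xi$ *chaotic* if $\varepsilon_\xi(m)\to0$ as $N\to\infty$ for every $m$. Call it *consistent* if $\hat\xi(f)\to p(f)$ in probability for every bounded measurable $f$.

**Lemma A.1 (Passing to the next level).** *Suppose that $w\le M$. For $\xi\in\{X,Z,D\}$, $m\ge1$ and $n\ge2$,*

$$
\varepsilon_\xi(m)\le\varepsilon_{\rm pool}(mn)+m\Bigl(1-\frac1M\Bigr)^{n-1}+\frac{m^2n}{N}. \tag{3}
$$

*Proof.* Consider the $m$ *windows* $\{I_r-n+1,\dots,I_r\}$. They are disjoint subsets of $\{2,\dots,N\}$, except with probability at most $mn/N+\binom m2\,2n/N=m^2n/N$. Fix values of the indices for which they are.

In each window, run a *shadow chain* that uses the inputs $(Y_i,U_i,V_i)$ of that window but starts from a fresh draw from $\pi$. Let $\tilde\xi_I$ be the values of the shadows that correspond to $\xi_I$.

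Call step $i$ *marked* if $MU_i\le w(Y_i)$. At a marked step, both the true chain and its shadow move to $Y_i$, and they agree for the rest of the window. Hence $\xi_I=\tilde\xi_I$ outside the event $F$ that some window has no mark among its first $n-1$ steps.

The event $\{\tilde\xi_I\in B\}\cup F$ depends only on the $mn$ proposals in the windows and on random numbers independent of them. These proposals are entries of the pool at independent uniform positions. Replacing them by independent draws from $\mu$ therefore changes the probability of this event by at most $\varepsilon_{\rm pool}(mn)$.

After the replacement, the shadows are independent, and they are stationary by $\pi P=\pi$ and (1). So $\tilde\xi_I\sim p^{\otimes m}$. Moreover, the steps are then marked independently, each with probability $\mu(w)/M=1/M$. Thus

$$
\Pr(\xi_I\in B)\le\Pr\bigl(\{\tilde\xi_I\in B\}\cup F\bigr)\le p^{\otimes m}(B)+m\Bigl(1-\frac1M\Bigr)^{n-1}+\varepsilon_{\rm pool}(mn). \tag{4}
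$$

Averaging over the indices gives (3). ∎

**Lemma A.2 (Convergence of the empirical distribution).** *A chaotic list is consistent. A consistent list satisfies $\mathbb E\|\hat\xi-p\|_\Delta\to0$ for every countable measurable partition $\Delta$.*

*Proof.* For $0\le f\le1$ and $g=f-p(f)$,

$$
\mathbb E\bigl(\hat\xi(f)-p(f)\bigr)^2=\mathbb E\bigl[g(\xi_{I_1})g(\xi_{I_2})\bigr]\le2\varepsilon_\xi(2), \tag{5}
$$

because $g\otimes g$ is bounded by 1 and has mean zero under $p^{\otimes2}$. This gives the first claim. For a consistent list, each term $\mathbb E(p(A)-\hat\xi(A))^+$ tends to zero and is at most $p(A)$. Dominated convergence in (2) gives the second claim. ∎

*Proof of Theorem 3.1 for bounded weights.* The list of level 1 is chaotic, since $m$ random indices are distinct except with probability at most $m^2/N$. If the pool is chaotic, let $N\to\infty$ and then $n\to\infty$ in (3). This shows that $X$, $Z$ and $D$ are chaotic. By induction all the lists are chaotic, and Lemma A.2 applies. ∎

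## Appendix B: Result for Unbounded Weights

In this appendix, we remove the condition $\sup w<\infty$. The same coupling works once we know that the chain rarely visits states of large weight.

Put $u=1\wedge w$ and $s=1\wedge(1/w)$, so that $s\pi=u\mu$. The exchange probability $a(z,y)=1\wedge(w(y)/w(z))$ satisfies

$$
s(z)\,u(y)\le a(z,y)\le\bigl(1+1/w(z)\bigr)\,u(y). \tag{6}
$$

Call a list $\xi$ with target $p$ *dominated* if for every $\delta>0$ there is a constant $C$ with the following property. For all large $N$, there is an event $G$, determined by the run up to the level that produces $\xi$, such that

$$
\Pr(G)\ge1-\delta\qquad\text{and}\qquad\mathbb E[1_G\,\hat\xi]\le Cp\ \text{ as measures}.
$$

The next proof uses the classical potential of a killed chain [11]. The one property of it that we need is derived in the proof.

**Lemma B.1 (Domination).** *If the pool is consistent and dominated, then $X$ and $Z$ are dominated.*

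*Proof.* Given $\delta$, take $C$ and $G$ for the pool. Define

$$
c=\frac{\mu(u)}8,\qquad R(x,dz)=P(x,dz)\bigl(1-cs(z)\bigr),\qquad \gamma=\sum_{j\ge0}(u\nu)R^j,\qquad h=P(1+1/w).
$$

Then $\pi(h)=2$. Since $\pi-\pi R=c\,u\mu$, telescoping gives $\sum_j(u\mu)R^j\le\pi/c$. Hence

$$
\mathbb E[1_G\,\gamma]\le(C/c)\,\pi. \tag{7}
$$

For $K\ge1$, let

$$
G_0=G\cap\{\nu(u)\ge c\}\cap\{\gamma(h1_{h>K})\le\tfrac12\},\qquad G'=G_0\cap\{w(X_1)\le K\}.
$$

Given the earlier levels, $X_1$ has law $w\nu/\nu(w)$, and $\nu(w)\ge\nu(u)$. With (7) and Markov's inequality, this yields

$$
\Pr(G\setminus G')\le\Pr(\nu(u)<c)+\frac{2C}{c}\,\pi(h1_{h>K})+\frac Cc\,\pi(w>K).
$$

The first term tends to zero by consistency. We can therefore fix $K$ so that $\Pr(G')\ge1-2\delta$ for all large $N$.

Condition on the earlier levels, and suppose that $G_0$ holds. Define

$$
S_t(A)=\sum_{i\le t}\Pr\bigl(X_i\in A,\ w(X_1)\le K\bigr).
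$$

With $b=K/c$, we have $S_1\le b\,u\nu\le b\gamma$. By (6), the rejected part of a step from $x$ has law at most $R(x,\cdot)$, and the accepted part has law at most $h(x)\,u\nu$. Therefore

$$
S_{t+1}\le S_1+S_tR+S_t(h)\,u\nu. \tag{8}
$$

If $S_t\le tb\gamma$, then $S_t(h)\le tK+tb/2\le tb$. Since $\gamma R+u\nu=\gamma$, inequality (8) then gives $S_{t+1}\le(t+1)b\gamma$. By induction, $S_N\le Nb\gamma$.

Now (7) gives $\mathbb E[1_{G'}\hat X]\le(bC/c)\,\pi$. For $Z$, the measure $S_N$ is replaced by $S_1+S_{N-1}P\le Nb(\gamma+\gamma P)$. As $\pi P=\pi$, this only doubles the constant. ∎

**Lemma B.2 (Passing to the next level).** *If the pool is chaotic and $Z$ is dominated, then $X$, $Z$ and $D$ are chaotic.*

*Proof.* Repeat the proof of Lemma A.1 with an arbitrary integer $M\ge1$, now marking step $i$ when $MU_i\le u(Y_i)$. For independent proposals from $\mu$, a mark has probability $\mu(u)/M$.

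A chain can reject a marked step only if $U_i\le1/M$ and its state before the exchange has weight above $M$. Call such a step *bad* for that chain. Note that $U_i$ is independent of the state before the exchange.

Enlarge $F$ by the event that some shadow has a bad step. After the proposals are replaced, this event has probability at most $(mn/M)\,\pi(w>M)$. Each step lies in a window with probability at most $mn/N$, independently of the run. So the true chain has a bad step in a window with probability at most $(mn/M)\,\mathbb E\hat Z(w>M)$. Outside this event and $F$, we again have $\xi_I=\tilde\xi_I$. The argument for (4) now gives

$$
\limsup_N\varepsilon_\xi(m)\le m\Bigl(1-\frac{\mu(u)}M\Bigr)^{n-1}+\frac{mn}M\Bigl[\pi(w>M)+\limsup_N\mathbb E\hat Z(w>M)\Bigr].
$$

By domination, the bracket is at most $\delta+(1+C)\,\pi(w>M)$ for every $\delta$ and the corresponding $C$. It therefore tends to zero as $M\to\infty$. Taking $n=jM+1$ and letting $M\to\infty$ leaves the bound $me^{-j\mu(u)}$. Finally, let $j\to\infty$. ∎

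*Proof of Theorem 3.1.* The list of level 1 is chaotic, and it is dominated with $C=1$. By Lemmas A.2, B.1 and B.2, both properties pass from the pool to $X$ and $Z$, and $D$ is chaotic. Induction and Lemma A.2 finish the proof. ∎

## Appendix C: Result for an Overwritten Pool

In this appendix, each $D_i$ is written into the position from which $Y_i$ was read, as in [1, Algorithm 3]. The proof in [1] does not analyze this process, and Theorem 3.1 does not depend on this appendix. We use the conventional Poisson equation method [3, 4], with a bounded solution constructed as in [11, 12] and a uniform estimate of the kind used in [5].

**Theorem C.1.** *With overwriting, the conclusion of Theorem 3.1 holds for the list $X$ of each level and for the pool that remains at the end of that level.*

*Proof.* Assume inductively that the initial pool is consistent and dominated. By Lemma A.2, it suffices to show that the final pool is consistent and that $X$ is consistent and dominated.

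Let $\nu_i$ be the empirical distribution of the pool just before step $i$, so that $\nu_2=\nu$, and let $\nu_{N+1}$ be that of the final pool. Write $\|f\|$ for the supremum norm and $o_P(1)$ for terms tending to zero in probability. Define

$$
T_\rho f(z)=f(z)+\int a(z,y)\bigl(f(y)-f(z)\bigr)\rho(dy),\qquad T=T_\mu .
$$

Given the run up to $Z_i$, the law of $X_i$ is $T_{\nu_i}(Z_i,\cdot)$. By (1), $\pi T=\pi$.

*Step 1: a bounded solution of the Poisson equation.* Suppose that $|\psi|\le\lambda s$ for a constant $\lambda$, and that $\pi(\psi)=0$. By (6), the kernel

$$
W(z,\cdot)=TP(z,\cdot)-s(z)\,(u\mu)P
$$

is nonnegative, and $W1=1-\mu(u)s$. Telescoping gives $\sum_{j\ge0}W^js\le1/\mu(u)$. So $g=\sum_{j\ge0}W^j\psi$ satisfies $\|g\|\le\lambda/\mu(u)$ and $g-TPg=\psi-\mu(uPg)\,s$. Integrating against $\pi$ shows that $\mu(uPg)=0$. Hence $g-TPg=\psi$.

*Step 2: the error of one exchange.* For $\tau\ge0$, let $e(\tau)\in[0,2]$ be the least constant such that every bounded measurable $f$ satisfies

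$$
\max_{i\le2+\tau N}|\nu_i(f)-\mu(f)|\le e(\tau)\|f\|+o_P(1).
$$

Consistency of the initial pool says that $e(0)=0$. We claim that

$$
\max_{i\le2+\tau N}\bigl|(T_{\nu_i}-T)f(Z_i)\bigr|\le2e(\tau)\|f\|+o_P(1). \tag{9}
$$

The functions $a_t=1\wedge(w/t)$ decrease continuously from $a_0=1$ to $a_\infty=0$. Given $\alpha>0$, choose a finite grid $0=t_0<\dots<t_r=\infty$ with $\mu(a_{t_j}-a_{t_{j+1}})\le\alpha$. For $t\in[t_j,t_{j+1}]$, the function $f_j=a_{t_j}f^+-a_{t_{j+1}}f^-$ satisfies

$$
a_tf\le f_j,\qquad\|f_j\|\le\|f\|,\qquad\mu(f_j-a_tf)\le\alpha\|f\|.
$$

Apply the definition of $e(\tau)$ to the finitely many $f_j$, do the same for $-f$, and let $\alpha\to0$. This gives $|(\nu_i-\mu)(a_tf)|\le e(\tau)\|f\|+o_P(1)$, uniformly in $t$ and in $i\le2+\tau N$. Claim (9) follows because, with $t=w(z)$,

$$
(T_{\nu_i}-T)f(z)=(\nu_i-\mu)(a_tf)-f(z)\,(\nu_i-\mu)(a_t).
$$

*Step 3: the pool stays consistent.* Draw one extra state $Z_{N+1}$ from $P(X_N,\cdot)$. For $\psi$ and $g$ as in Step 1, and for bounded $f$,

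$$
\begin{aligned}
\psi(Z_i)&=g(Z_i)-g(Z_{i+1})+\bigl[g(Z_{i+1})-T_{\nu_i}Pg(Z_i)\bigr]+(T_{\nu_i}-T)Pg(Z_i),\\
f(X_i)-Tf(Z_i)&=\bigl[f(X_i)-T_{\nu_i}f(Z_i)\bigr]+(T_{\nu_i}-T)f(Z_i).
\end{aligned}
$$

The square brackets are bounded martingale differences. By Doob's inequality, their partial sums divided by $N$ are uniformly $o_P(1)$. Fix $\eta>0$. By (9), uniformly over intervals $J$ of at most $\eta N+1$ steps that end by time $2+\tau N$,

$$
\begin{aligned}
\Bigl|\frac1N\sum_{i\in J}\psi(Z_i)\Bigr|&\le\frac{2\eta\, e(\tau)\lambda}{\mu(u)}+o_P(1),\\
\Bigl|\frac1N\sum_{i\in J}\bigl(f(X_i)-Tf(Z_i)\bigr)\Bigr|&\le2\eta\, e(\tau)\|f\|+o_P(1).
\end{aligned}\tag{10}
$$

Take $\psi=f-Tf$. Since $\int a(z,y)\,\mu(dy)\le s(z)$, Step 1 applies with $\lambda=2\|f\|$. An exchange only permutes two points, so

$$
N(\nu_{i+1}-\nu_i)(f)=f(Z_i)-f(X_i)=\psi(Z_i)-\bigl(f(X_i)-Tf(Z_i)\bigr). \tag{11}
$$

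If $e(\tau)=0$, then (10) at time $\tau+\eta$ and (11) give $e(\tau+\eta)\le6\eta\,e(\tau+\eta)/\mu(u)$. With $\eta=\mu(u)/12$, this forces $e(\tau+\eta)=0$. After finitely many repetitions, $e(1)=0$. In particular, the final pool is consistent.

*Step 4: $X$ is dominated.* We use the notation of Lemma B.1. Let $H_i$ be the event that $w(X_1)\le K$ and $\nu_j(u)\ge4c$ for all $2\le j\le i$. It is determined before step $i$. By Step 3, replacing $G'$ with $G_0\cap H_N$ loses probability $o(1)$.

Condition on the earlier levels and redefine $S_t(A)=\sum_{i\le t}\Pr(X_i\in A,\ H_i)$. Only (8) needs a new proof. Let

$$
\zeta(A)=\sum_{i=2}^{t+1}\Pr(Z_i\in A,\ H_i),
$$

and let $\kappa$ be the part of $\zeta$ on which the exchange is accepted. Then $\zeta\le S_tP$, and $\kappa\ge4cs\,\zeta$ by (6). The measure $S_{t+1}-S_1$ has three parts.

- Rejected exchanges contribute $\zeta-\kappa$.
- Accepted exchanges with an original entry of the pool contribute at most $S_t(h)\,u\nu$, by (6).
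- Accepted exchanges with an entry deposited by an earlier accepted exchange contribute at most $\frac34\kappa$. Indeed, each deposit is retrieved at most once, and only if its position is selected again. Given the run up to the deposit, this has probability at most $1-(1-1/N)^N\le\frac34$ for $N\ge2$.

Since $\zeta-\kappa/4\le(1-cs)\zeta\le S_tR$, inequality (8) holds. The rest of the proof of Lemma B.1 shows that $X$ is dominated.

*Step 5: $X$ is consistent.* Let $f$ be bounded with $\pi(f)=0$. For $M\ge1$, Step 1 applies to

$$
\psi=f1_{w\le M}-\frac{\pi(f1_{w\le M})}{\pi(s)}\,s,
$$

and $\pi(|f-\psi|)\le2\|f\|\,\pi(w>M)$. As $e(1)=0$, inequality (10) gives $\hat Z(\psi)=o_P(1)$. The first equality in (11) gives $\hat Z(\psi)-\hat X(\psi)=(\nu_{N+1}-\nu_2)(\psi)=o_P(1)$. So $\hat X(\psi)=o_P(1)$.

Given $\delta$, take $C$ and $G$ from the domination of $X$. Then

$$
\mathbb E\bigl[1_G\,\hat X(|f-\psi|)\bigr]\le2C\|f\|\,\pi(w>M).
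$$

Letting $N\to\infty$, then $M\to\infty$, and then $\delta\to0$ shows that $\hat X(f)\to0$ in probability. ∎
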